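# Perpetually Fair Assignments with Constant Envy Via Markets for Packages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same $n$ items (goods or chores) are assigned day after day to the same $n$ players, one item per player. Each player has her own additive valuation, fixed and known in advance, and scaled so that item values lie in $[0,1]$.

We prove that there is always an infinite sequence of assignments in which envy never exceeds an absolute constant. The bound holds after every day, and also over every interval of days. With envy $O(1/\varepsilon^2)$, the long-run average values can also be made weakly Pareto optimal up to a factor of $1-\varepsilon$.

Some loss of efficiency is necessary. For every large even $n$, there are valuations for which fractional Pareto optimality after every day forces envy $\Omega(\log n)$.

The construction runs a competitive market on small packages of items, which overlap like the neighborhoods of an expander graph. The overlaps allow every scheduling conflict to be repaired within a bounded number of days.

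## 1 Introduction

A hospital ward has $n$ nurses and $n$ duties to cover every day. The nurses disagree about the duties: one dislikes nights, another dislikes paperwork. A cyclic rota gives everyone the same bundle after $n$ days. Halfway through the cycle, however, a nurse may be behind a colleague by $n/2$ unpleasant duties. Is there a rota in which nobody is ever behind anybody else by more than a few duties, however large the ward is?

Adams and Segal-Halevi [1] call this kind of requirement *perpetual* fairness. They study proportionality when only the players' rankings are used. In that setting, their sufficient condition for an error of one item cannot be met for $n>108$. They announce an error of $O(\log n)$ items and ask whether a constant is possible. Cookson, Ebadian and Shah [11] ask a related question about envy with numerical values: if the same goods arrive every day, can the allocation be envy-free up to one good (EF1) after every day?

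We consider envy with numerical values, under the constraint of one item per player per day. **Our main result is that envy can be kept below an absolute constant forever**, for arbitrary additive valuations that are known in advance. The unit of envy is the gap between a player's best and worst items. To our knowledge, no bound independent of both $n$ and the number of days was known. The constant is large, so the result concerns the order of growth. It does not settle the question about EF1, or the ordinal question of [1].

Section 2 gives the definitions, and Section 3 states the main theorem. Sections 4 and 5 prove it. Section 6 shows that constant envy is incompatible with exact efficiency. Section 7 lists open questions, and Section 8 discusses related work.

## 2 Setting

There are $n$ *players* and $n$ *items*. Player $i$ has a value $v_i(j)\in[0,1]$ for item $j$, and values add up over copies of items. All players always hold the same number of items, so shifting a valuation by a constant does not change envy. Hence any real values, positive or negative, can be brought into $[0,1]$ by shifting and scaling.

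An *assignment* is a bijection between the players and the items. A *repeated assignment* is an infinite sequence of assignments, one for each *day*. Let $Z^t$ be the matrix whose $(i,j)$ entry counts the copies of item $j$ given to player $i$ in days $1,\dots,t$. Its row $Z_i^t$ is the *bundle* of $i$. For a vector $z$ we write $v_i(z)=\sum_j v_i(j)z_j$.

**Definition 1.** The *envy over days $s+1,\dots,t$* is
$$\max_{i,k}\ \big[v_i(Z_k^t-Z_k^s)-v_i(Z_i^t-Z_i^s)\big].$$
For $s=0$ we call it the *envy after day $t$*.

**Remark.** For an integer $c$, envy at most $c$ can be expressed by exchanges of items, in the spirit of PROP$c$ in [1]. Scale $v_i$ so that its best item is worth $1$ and its worst is worth $0$. Replace the $c$ worst items in $i$'s bundle by her best item, and the $c$ best items in $k$'s bundle by her worst item. Then $i$ does not envy $k$.

To see this, let $a$ be the largest value replaced in $i$'s bundle and $b$ the smallest value replaced in $k$'s. If $b\ge a$, the exchange reduces envy by at least $c$. If $b<a$, all remaining items of $i$ are better than all remaining items of $k$. Bundles with fewer than $c$ items are replaced entirely.

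A *lottery* is a doubly stochastic matrix $Q$, with rows $Q_i$. The average of any finite sequence of assignments is a lottery.

**Definition 2.** (a) A repeated assignment is *efficient after day $t$* if it is fractionally Pareto optimal: no lottery $Q$ has $v_i(Q_i)\ge v_i(Z_i^t)/t$ for all $i$, with some inequality strict.

(b) It is *$\varepsilon$-efficient* if each average $v_i(Z_i^t)/t$ converges to a limit $U_i$, and for every lottery $Q$ some player $i$ has $(1-\varepsilon)\,v_i(Q_i)\le U_i$.

For a matrix $A$, we write $A(S,T)$ for the sum of its entries in rows $S$ and columns $T$. A bar denotes the complement of a set. The *line sums* of a matrix are its row sums and column sums. Inequalities between matrices are entrywise.

## 3 Fairness After Every Day: Constant Envy

**Theorem 1.** *For every $n$, all valuations with item values in $[0,1]$, and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-efficient repeated assignment whose envy over every interval of days is at most $1100\lceil 6/\varepsilon\rceil^2$.*

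*In particular, there is always a repeated assignment whose envy after every day is less than $40{,}000$.*

There are $n(n-1)$ envy inequalities to maintain. A competitive equilibrium reduces them to one task per player: receive only items that she demands, and spend money at a steady rate. Section 4 solves this task for a single player.

The difficulty is that the players' separate schedules do not fit together into daily assignments. Conflicts cannot be resolved by handing out arbitrary items, since each such item may add to the envy. In fact, the instance of Section 6 shows that an equilibrium on the items cannot always be followed with bounded envy.

We therefore change the market. The players buy *packages* of a few items, and every item belongs to several packages. If the overlaps form an expander, then conflicts can be resolved by delivering the items of a package slightly early or slightly late. Such shifts change a bundle only near the two ends of an interval of days, so their effect does not accumulate.

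The proof uses five known results, which we restate here.

**Lemma 1** (Tijdeman [23]). *Given finitely many letters with positive rates $x_e$ that sum to $1$, there is an infinite sequence of letters in which, for all $r$ and $e$, the number of occurrences of $e$ among the first $r$ terms is within $1$ of $rx_e$.*

A family of sets is *laminar* if any two of its sets are nested or disjoint.

**Lemma 2** (Rounding on two laminar families; see [5, 18]). *Given numbers $z_r\in[0,1]$ indexed by a finite set, and two laminar families of subsets, there are $y_r\in\{0,1\}$ with $|\sum_{r\in I}(y_r-z_r)|<1$ for every set $I$ in either family.*

**Lemma 3** (Hylland and Zeckhauser [16]). *For every $n\times n$ matrix $u$ of values, there are prices $p\in\mathbb R^n_{\ge0}$ and a doubly stochastic matrix $X$ such that each row $X_i$ maximizes $u_i\cdot y$ over the probability vectors $y$ with $p\cdot y\le1$.*

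**Lemma 4** (Marcus, Spielman and Srivastava [21]). *For every $n$, there is a sum $H_0$ of six $n\times n$ permutation matrices such that $\|H_0z\|_2\le2\sqrt5\,\|z\|_2$ whenever the coordinates of $z$ sum to $0$.*

**Lemma 5** (Hoffman's circulation theorem [15]). *Let $A\le B$ be $n\times n$ integer matrices and let $K$ be an integer. There is an integer matrix $Z$ with $A\le Z\le B$ and all line sums equal to $K$ if and only if, for all sets $S$ of rows and $T$ of columns,*
$$A(\bar S,T)-B(S,\bar T)\le K(|T|-|S|).$$

## 4 A Single Player: Balanced Spending

Throughout this section, $E$ is a finite set of letters with positive rates $x_e$ that sum to $1$. We write $x(A)=\sum_{e\in A}x_e$. The positions in a sequence $e_1,e_2,\dots$ are called *rounds*. Let $N_A(r)$ count the terms from $A$ in the first $r$ rounds, and define the *error* of $A$ by
$$\operatorname{err}(A)=\sup_r|N_A(r)-r\,x(A)|.$$

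We build sequences by repeated subdivision. Let $A'\subseteq A$. Suppose that for every $m$, the number of terms from $A'$ among the first $m$ terms from $A$ is within $c$ of $m\,x(A')/x(A)$. Then the triangle inequality gives
$$\operatorname{err}(A')\le\frac{x(A')}{x(A)}\operatorname{err}(A)+c.\tag{1}$$

Lemma 1 balances each letter separately, but the small errors of many letters may add up in a weighted sum. The next lemma prevents this.

**Lemma 6.** *Given weights $w_e\in[0,1]$, there is an infinite sequence in which every letter has error at most $7$ and, for all $r$,*
$$\Big|\sum_{s\le r}w_{e_s}-r\sum_e x_ew_e\Big|\le13.$$

*Proof.* By König's infinity lemma, it suffices to construct such a sequence of each finite length $R$.

**Step 1: Building a tree.** The nodes are subsets of $E$. The root is $E$, at depth $0$, and the leaves are the single letters. The *width* of a node is the difference between its largest and smallest weights. A node $A$ with at least two letters is split into two nonempty children as follows.

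- At an even depth, split $A$ at the midpoint of its range of weights. If its width is $0$, split it arbitrarily.
- At an odd depth, if some letter has rate above $x(A)/3$, separate that letter from the rest. Otherwise, sort $A$ by weight and separate the shortest initial segment of rate at least $x(A)/3$.

In every split, the widths of the children sum to at most the width of the parent. Splits at even depths also reduce the width by at least half. So the widths at depth $b$ sum to at most $1$, and each is at most $2^{-b/2}$. After a split at an odd depth, each child is a leaf or has rate at most $\frac23x(A)$.

Let $\mu(A)=\sum_{e\in A}x_ew_e/x(A)$. Name the children of $A$ so that $\mu(A^+)\ge\mu(A^-)$, and put
$$q_A=x(A^+)/x(A),\qquad \Delta_A=\mu(A^+)-\mu(A^-).$$
Then $\Delta_A$ is at most the width of $A$.

**Step 2: Sending the rounds down the tree.** All $R$ rounds start at the root and descend one level at a time. The leaf reached by a round is its letter.

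Consider depth $b$ and let $\theta=2^{-b/4}$, so that $\Delta_A\le\theta^2$ at this depth. For $g=0,1,\dots$, put $\delta_g=\theta^2(1+\theta)^{-g-1}$. Note that $\sum_g\delta_g=\theta$. *Group $g$* consists of the internal nodes at depth $b$ with
$$\delta_g<\Delta_A\le(1+\theta)\delta_g.$$
Nodes with $\Delta_A=0$ belong to no group.

To each round now at an internal node $A$, attach the number $q_A$. Apply Lemma 2 to these numbers and the following two laminar families:

- for each node and each $r$, the rounds up to $r$ that are at this node;
- for each group and each $r$, the rounds up to $r$ that are at a node of this group.

Send a round to $A^+$ if its number is rounded to $1$, and to $A^-$ otherwise. Put $c_A(r)=N_{A^+}(r)-q_AN_A(r)$. Then, for all $r$, all nodes and all groups,
$$|c_A(r)|<1\qquad\text{and}\qquad\Big|\sum_{A\text{ in group }g}c_A(r)\Big|<1.\tag{2}$$

**Step 3: Bounding the errors.** By (2), inequality (1) holds with $c=1$ for every parent and child. Suppose an internal node at an even depth has error at most $5$, as the root does. Then its children have error at most $6$, and its internal grandchildren have error at most $\frac23\cdot6+1=5$. By induction, all internal nodes have error at most $6$. Hence all letters have error at most $7$.

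Moving from $A$ to $A^+$ increases $\mu$ by $(1-q_A)\Delta_A$, and moving to $A^-$ decreases it by $q_A\Delta_A$. Summing along the paths of the first $r$ rounds gives
$$\sum_{s\le r}w_{e_s}-r\mu(E)=\sum_{A\text{ internal}}\Delta_A\,c_A(r).$$
For $A$ in group $g$ at depth $b$, write $\Delta_A$ as $\delta_g$ plus a remainder between $0$ and $\theta\Delta_A$. By (2), the contribution of depth $b$ has absolute value at most
$$\sum_g\delta_g+\theta\sum_{A\text{ at depth }b}\Delta_A\le2\theta.$$
Finally, $\sum_{b\ge0}2\cdot2^{-b/4}<13$. ∎

Market prices can differ by large factors. A player who buys only cheap items must not envy one who occasionally buys a very expensive item. So we need to control spending at all price scales at once.

**Lemma 7.** *Given prices $p_e\ge0$ with mean $\bar p=\sum_ex_ep_e$, there is an infinite sequence in which every letter has error at most $11$, and the following hold for every interval $I$ of rounds and every $B>0$:*

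*(a)* $\displaystyle\sum_{r\in I}\min(p_{e_r}/B,\,1)\le|I|\,\bar p/B+172$.

*(b) If all prices are at most $B$, then* $\displaystyle\sum_{r\in I}p_{e_r}/B\ge|I|\,\bar p/B-172$.

*Proof.* For an integer $\ell$, *class $\ell$* consists of the letters with price in $(2^{\ell-1},2^\ell]$. The letters of price $0$ form one more class. A *top set* is a union of classes that, together with any class, contains all more expensive classes.

Let $T_0=E$. While $T_m$ is nonempty, let $T_{m+1}$ be the largest top set of rate at most $x(T_m)/2$. Construct the sequence in three stages.

1. For $m=0,1,\dots$, divide the rounds of $T_m$ between $T_{m+1}$ and $T_m\setminus T_{m+1}$, using Lemma 1.
2. Divide the rounds of each $T_m\setminus T_{m+1}$ among its classes, using Lemma 1.
3. Divide the rounds of class $\ell$ among its letters, using Lemma 6 with weights $p_e/2^{\ell-1}-1$. For the class of price $0$, use weights $0$.

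By (1), each $T_m$ has error at most $2$, and each $T_m\setminus T_{m+1}$ has error at most $3$. Each class has error at most $4$, and each letter has error at most $11$.

In the first $r$ rounds, the amount spent on class $\ell$ differs from $r\sum_{e\text{ in class }\ell}x_ep_e$ by at most
$$4\cdot2^\ell+13\cdot2^{\ell-1}=10.5\cdot2^\ell.$$
Over an interval, the difference is at most twice this.

Choose $\ell_0$ with $2B\le2^{\ell_0}<4B$, and let $T$ be the top set of letters with price above $2^{\ell_0}$. Summing over $\ell\le\ell_0$, we get
$$\Big|\sum_{r\in I:\,e_r\notin T}p_{e_r}-|I|\sum_{e\notin T}x_ep_e\Big|\le42\cdot2^{\ell_0}<168B.\tag{3}$$
If $T$ is empty, this proves (a). It also proves (b), since $T$ is empty under its hypothesis.

Otherwise, take the last $m$ with $T\subseteq T_m$. Then $x(T_m)<2x(T)$. All letters of $T$ cost more than $2B$, so the number of their occurrences in $I$ is at most
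$$|I|\,x(T_m)+4\le2|I|\,x(T)+4\le|I|\sum_{e\in T}x_ep_e/B+4.$$
Each occurrence contributes $1$ to the sum in (a). Together with (3), this proves (a). ∎

## 5 All Players Together: A Market for Packages

*Proof of Theorem 1.* Put $d=\lceil6/\varepsilon\rceil\ge6$ and $L=120d$. One round will correspond to $d$ days.

**Step 1: Forming the packages.** Take $H_0$ from Lemma 4, and let $H$ be $H_0$ plus $d-6$ times the identity matrix. All line sums of $H$ equal $d$. *Package $j$* consists of $H_{jl}$ copies of each item $l$.

Fix a set $T$ of $\tau$ items, and let $h_j=H(j,T)/d$ be the fraction of package $j$ that lies in $T$. Then $\sum_jh_j=\tau$. We claim that
$$\sum_j\min(h_j,1-h_j)\ge\frac4{3d}\min(\tau,n-\tau).\tag{4}$$

On vectors with sum $0$, the matrix $H/d$ has norm at most $\lambda=(d-6+2\sqrt5)/d$. We have
$$d^2(1-\lambda^2)=16+2(6-2\sqrt5)(d-6)\ge 8d/3.$$
Decomposing the indicator vector of $T$ into a constant vector and a vector with sum $0$ gives
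$$\sum_jh_j^2\le\tau^2/n+\lambda^2\tau(n-\tau)/n.$$
Hence $\sum_jh_j(1-h_j)\ge(1-\lambda^2)\,\tau(n-\tau)/n$, which implies (4).

**Step 2: Running the market.** Let
$$u_{ij}=\frac1d\sum_lH_{jl}\,v_i(l)\in[0,1]$$
be player $i$'s average value for the items in package $j$. Take $p$ and $X$ from Lemma 3. Note that $\sum_jp_j=\sum_ip\cdot X_i\le n$.

We may assume that some price is $0$. If the smallest price $p_{\min}$ is below $1$, replace each $p_j$ by $(p_j-p_{\min})/(1-p_{\min})$. Otherwise all prices equal $1$, and we replace them by $0$. Neither change alters the budget set.

Linear programming duality for player $i$ gives $\alpha_i\ge0$ and $\beta_i$ such that
$$u_{ij}\le\beta_i+\alpha_ip_j\quad\text{for all }j,\text{ with equality if }X_{ij}>0,\tag{5}$$
and $p\cdot X_i=1$ if $\alpha_i>0$. The package of price $0$ shows that $\beta_i\ge0$. Put
$$U_i=\alpha_i+\beta_i=u_i\cdot X_i\in[0,1].$$

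Consider the polytope of nonnegative matrices whose support lies in that of $X$, and which have the same line sums and the same costs $p\cdot X_i$. Replace $X$ by a vertex of this polytope. All the properties above are preserved.

At a vertex, the columns of the constraint matrix that correspond to positive entries are linearly independent. So some square submatrix using all these columns is nonsingular. A nonzero term of its determinant matches every positive entry to a distinct equation in which it appears.

Say that a positive entry $(i,j)$ has *type 1* if it is matched to the equation of package $j$. It has *type 2* if it is matched to one of the two equations of player $i$. Thus each package has at most one entry of type 1, and each player has at most two entries of type 2.

**Step 3: Planning the deliveries.** For each player $i$, apply Lemma 7 to the packages with $X_{ij}>0$, with rates $X_{ij}$ and prices $p_j$. Call the result her *wish list*, and let $a_{ij}(r)$ count the occurrences of $j$ in its first $r$ rounds.

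For each package $j$, apply Lemma 1 to the players with $X_{ij}>0$, with rates $X_{ij}$. Let $b_{ij}(r)$ count the occurrences of $i$ in the first $r$ rounds. Then $|a_{ij}(r)-b_{ij}(r)|\le12$.

The *plan* is the integer matrix $W(r)$ given by
$$W_{ij}(r)=\begin{cases}a_{ij}(r)&\text{if }(i,j)\text{ has type 1},\\ b_{ij}(r)&\text{if }(i,j)\text{ has type 2},\\ 0&\text{if }X_{ij}=0.\end{cases}$$
It is nondecreasing in $r$, and $W(0)=0$. Each row differs from the corresponding row of $a(r)$ in at most two entries. Each column differs from the corresponding column of $b(r)$ in at most one entry. Therefore,
$$\text{all line sums of }W(r)\text{ are within }24\text{ of }r.\tag{6}$$

Next, fix a player $i$ and an interval $I$ of rounds. We claim that, measured by $u_i$, the part $I$ of any wish list is worth at most $|I|U_i+172$, and the part $I$ of her own is worth at least $|I|U_i-172$.

If $\alpha_i=0$, this follows directly from (5). Otherwise $\beta_i<1$, and we put $B=(1-\beta_i)/\alpha_i$. By (5) and $u_{ij}\le1$,
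$$u_{ij}\le\beta_i+(1-\beta_i)\min(p_j/B,\,1).$$
Every wish list has mean price at most $1$, so Lemma 7(a) gives the upper bound. On her own list, equality holds in (5), all prices are at most $B$, and the mean price is exactly $1$. So Lemma 7(b) gives the lower bound.

Passing from a wish list to a row of the plan changes the value over an interval by at most $2\cdot24$. Let $Y(r)=W(r)H$ be the plan expressed in items, so that $v_i(Y_k(r))=d\sum_ju_{ij}W_{kj}(r)$. For all players $i,k$ and all $0\le r\le r'$, we obtain
$$\begin{aligned}v_i\big(Y_k(r')-Y_k(r)\big)&\le d\,\big((r'-r)U_i+220\big),\\ v_i\big(Y_i(r')-Y_i(r)\big)&\ge d\,\big((r'-r)U_i-220\big).\end{aligned}\tag{7}$$

**Step 4: Repairing the plan.** The plan is fair, but its line sums are only approximately right. We show that for every $r\ge L$ there is an integer matrix $Z$ with all line sums exactly $dr$ and
$$Y(r-L)\le Z\le Y(r+L).\tag{8}$$

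We check the condition of Lemma 5. Let $S$ be a set of $\sigma$ players and $T$ a set of $\tau$ items, with $h_j$ as in Step 1. Put
$$D^-=W(r)-W(r-L),\qquad D^+=W(r+L)-W(r).$$
Both matrices are nonnegative, and by (6) their line sums are within $48$ of $L$. Define
$$\Gamma=\sum_jD^-(\bar S,j)\,h_j+\sum_jD^+(S,j)\,(1-h_j).$$
The condition of Lemma 5 becomes
$$d\,\Gamma\ge Y(r)(\bar S,T)-Y(r)(S,\bar T)-dr(\tau-\sigma).\tag{9}$$

Define the *excess* of a row or column of $Y(r)$ as its sum minus $dr$. By (6), every excess has absolute value at most $24d$. The right side of (9) equals the total excess of the columns in $T$ minus that of the rows in $S$. It also equals the total excess of the rows in $\bar S$ minus that of the columns in $\bar T$. So it suffices to prove
$$\Gamma\ge24\min(\sigma+\tau,\ 2n-\sigma-\tau).$$
Complementing $S$ and $T$ while exchanging $D^-$ and $D^+$ leaves $\Gamma$ unchanged. The argument below uses only nonnegativity and the line sums of $D^\pm$, so we may assume $\sigma+\tau\le n$.

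For any $\theta\in[0,1]$, the bounds on the column sums give
$$\begin{aligned}D^-(\bar S,j)\,h_j&\ge(L-48)\min(h_j,\theta)-\theta\,D^-(S,j),\\ D^+(S,j)\,(1-h_j)&\ge(1-\theta)\,D^+(S,j)-(L+48)\,(h_j-\theta)_+,\end{aligned}$$
where $z_+=\max(z,0)$. Sum over $j$, using the bounds on the row sums and the identity $\min(h_j,\theta)+(h_j-\theta)_+=h_j$. This yields
$$\Gamma\ge L\Big[(1-2\theta)\sigma+\sum_j\big(\min(h_j,\theta)-(h_j-\theta)_+\big)\Big]-48(\sigma+\tau).$$

For $\theta=0$, $\theta=1$ and $\theta=\frac12$, the bracket equals $\sigma-\tau$, $\tau-\sigma$ and $\sum_j\min(h_j,1-h_j)$ respectively. Let $M$ be the largest of these three numbers. Since $\sigma\le n-\tau$, inequality (4) gives $\min(\sigma,\tau)\le\frac{3d}4M$. Hence
$$\sigma+\tau=|\sigma-\tau|+2\min(\sigma,\tau)\le\Big(1+\frac{3d}2\Big)M\le\frac{5d}3M.$$
As $L=120d$, we conclude that
$$\Gamma\ge72(\sigma+\tau)-48(\sigma+\tau)=24(\sigma+\tau).$$
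This proves (8).

**Step 5: Constructing the daily assignments.** Let $Z^{(0)}=0$. For $m\ge1$, let $Z^{(m)}$ be a matrix satisfying (8) for $r=2Lm$. The upper bound for $Z^{(m)}$ is the lower bound for $Z^{(m+1)}$. So $Z^{(m+1)}-Z^{(m)}$ is a nonnegative integer matrix with all line sums $2Ld$.

By König's edge-coloring theorem, this matrix is a sum of $2Ld$ permutation matrices. Use them, in any order, on days $2Ldm+1,\dots,2Ld(m+1)$. This defines the repeated assignment.

For a day $t$, put $r_t=2L\lfloor t/(2Ld)\rfloor$. With the convention that $Y(r)=0$ for $r<0$, we have
$$Y(r_t-L)\le Z^t\le Y(r_t+3L).$$
For $s\le t$, inequalities (7) now give
$$\begin{aligned}v_i(Z_k^t-Z_k^s)&\le d\,\big((r_t-r_s+4L)U_i+220\big),\\ v_i(Z_i^t-Z_i^s)&\ge d\,\big((r_t-r_s-4L)U_i-220\big).\end{aligned}\tag{10}$$
If $r_t-r_s<4L$, the second inequality holds simply because its right side is negative. Subtracting, the envy over days $s+1,\dots,t$ is at most
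$$d(8L+440)=960d^2+440d\le1100d^2.$$

It remains to check efficiency. Taking $k=i$ and $s=0$ in (10) shows that $v_i(Z_i^t)/t\to U_i$. Let $Q$ be any lottery. The prices sum to at most $n$, so some player $i$ has $p\cdot Q_i\le1$. Package $j$ contains at least $d-6$ copies of item $j$, so $u_{ij}\ge(1-\varepsilon)v_i(j)$. By (5),
$$(1-\varepsilon)\,v_i(Q_i)\le u_i\cdot Q_i\le\beta_i+\alpha_i=U_i.$$
∎

## 6 Exact Efficiency: An Impossibility

Selling packages instead of single items costs some efficiency. The next theorem shows that this cost cannot be avoided, and that the bound in Theorem 1 must grow as $\varepsilon\to0$.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large even $n$, there are valuations with item values in $[0,1]$ and a number $\varepsilon>0$ with the following properties.*

*(a) Every repeated assignment that is efficient after every day has envy at least $c\log n$ after some day.*

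*(b) Every $\varepsilon$-efficient repeated assignment has envy at least $c\log n$ over some interval of days.*

The proof uses a classical bound on irregularities of distribution.

**Lemma 8** (Schmidt [22]). *There is a constant $c_0>0$ such that for any points $y_1,\dots,y_R\in[0,1)$, there are $r\le R$ and $\theta\in[0,1]$ with*
$$\big|\#\{s\le r:y_s<\theta\}-r\theta\big|\ge c_0\log R.$$

*Proof of Theorem 2.*

**Step 1: Constructing the instance.** Let $n=2m\ge8$. Number the players $1,\dots,n$ and the items $0,\dots,n-1$. A pair $(i,j)$ is *good* if $j\in\{0,i-1,i\}$, and *bad* otherwise.

Exactly $n$ assignments use only good pairs. In the $k$-th of them, player $k$ gets item $0$, each player $i<k$ gets item $i$, and each player $i>k$ gets item $i-1$.

Put $\delta=n^{-3}$, $F_0=0$, $F_n=1$, and $F_i=\frac12+(i-m)\delta$ for $0<i<n$. Define *costs* $g_j$ by $g_0=0$, the recursion
$$g_i(1-F_i)+g_{i-1}F_{i-1}=1\qquad(1\le i\le m),$$
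and the symmetry $g_{n-i}=g_i$.

To estimate the costs, let $z_i=g_iF_i$ and $\rho_i=F_i/(1-F_i)$. For $1\le i\le m$, we have $z_i=\rho_i(1-z_{i-1})$ and $1-2n\delta\le\rho_i\le1$, with $\rho_1<1$. By induction, $0<z_i<1$. Moreover, $1-z_i\le z_{i-1}+2n\delta$ and $z_i\le1-z_{i-1}$. Hence $z_i\ge1-1/n$ for odd $i$, and $z_i\le1/n$ for even $i$. Since $\frac13\le F_i\le\frac12$ in this range, the symmetry gives, for all $0<i<n$,
$$1\le g_i\le3\ \text{ for odd }i,\qquad 0<g_i\le3/n\ \text{ for even }i.\tag{11}$$

Suppose the $k$-th good assignment is drawn at random, with $\Pr[k\le i]=G_i$. The expected cost of player $i$ is
$$\ell_i(G)=g_i(1-G_i)+g_{i-1}G_{i-1}.$$
By the recursion and the identity $F_{n-i}=1-F_i$, we have $\ell_i(F)=1$ for all $i$. In particular, the item costs sum to $n$.

Since $g_1,\dots,g_{n-1}$ are nonzero, the affine map $(G_1,\dots,G_{n-1})\mapsto\ell(G)$ is a bijection from $\mathbb R^{n-1}$ onto the vectors with sum $n$. The distribution $F$ gives positive probability to every $k$. So we can fix $\eta\in(0,\delta]$ such that every vector with sum $n$ and all coordinates within $3\eta$ of $1$ equals $\ell(G)$ for some distribution $G$.

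The valuations are
$$v_i(j)=\tfrac14\big(4-g_j-\eta\cdot\mathbf 1[(i,j)\text{ is bad}]\big).$$
Suppose the envy over an interval of $t$ days is at most $C$, and let $\ell_i$ be the average cost of player $i$ over that interval. Then $t(\ell_i-\ell_k)\le4C+\eta t$ for all $i,k$. The $\ell_i$ have mean $1$, so
$$|\ell_i-1|\le4C/t+\eta.\tag{12}$$

**Step 2: Good pairs force envy.** Suppose that $n^3$ consecutive days use only good pairs, and that the envy over each initial segment of these days is at most $C$. We show that $C=\Omega(\log n)$.

Number these days from $1$, and let day $t$ use the $k_t$-th good assignment. Put
$$e_i(t)=\#\{s\le t:k_s\le i\}-tF_i.$$
For $t\le n^3$, inequality (12) gives
$$|g_ie_i(t)-g_{i-1}e_{i-1}(t)|\le4C+1.$$

Let $J$ be the maximum of $|e_i(t)|$ over odd $i$ and $t\le n^3$. For even $i$ with $0<i<n$, the count in $e_i(t)$ lies between the counts for $i-1$ and $i+1$. As $t\delta\le1$, this gives $|e_i(t)|\le J+1$. By (11),
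$$J\le4C+1+\tfrac3n(J+1),$$
so $J\le8C+3$. Thus every $|e_i(t)|$ is at most $D:=8C+4$. We may assume $D<n/8$, since otherwise we are done.

Call day $t$ *inner* if $2\le k_t\le n-1$. For $1\le i\le n-1$, the number of inner days up to $t$ with $k_s\le i$ is within $2D$ of $(i-1)\delta t$. Taking $i=n-1$ and $t=n^3$ shows that there are at least $n/2$ inner days. It also follows that, among the first $r$ inner days, the number with $k_s\le i$ is within $4D$ of $r(i-1)/(n-2)$.

Apply Lemma 8 to the points $(k_t-2)/(n-2)$ of the first $n/2$ inner days. Rounding $\theta$ up to a multiple of $1/(n-2)$ leaves the count unchanged and changes $r\theta$ by at most $1$. Hence $4D+1\ge c_0\log(n/2)$, as required.

**Step 3: Efficiency forces good pairs.** Suppose the envy after every day is at most $C$, and let $t\ge4C/\eta$. Over the first $t$ days, let $\ell_i$ be the average cost of player $i$, and let $b_i$ be the fraction of her pairs that are bad. Let $b$ be the mean of the $b_i$.

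By (12), the numbers $\ell_i+\eta b_i-\eta b$ are within $3\eta$ of $1$, and they sum to $n$. So they are the expected costs in some lottery $Q$ over good assignments. This lottery satisfies
$$v_i(Q_i)=v_i(Z_i^t)/t+\eta b/4\qquad\text{for every }i.$$

In case (a), efficiency implies $b=0$ for all large $t$. So no bad pair is ever used, and Step 2 applies to the first $n^3$ days.

In case (b), take $\varepsilon=\eta/(8n^4)$, and suppose the envy over every interval is at most $C$. By $\varepsilon$-efficiency, some player has $v_i(Q_i)\le U_i+\varepsilon$. Hence $b\le1/(2n^4)+o(1)$ as $t\to\infty$. The first $t$ days therefore contain at most $t/(2n^3)+o(t)$ bad pairs. For large $t$, some $n^3$ consecutive days contain none, and Step 2 applies to them. ∎

## 7 Envy-Freeness up to One Item: Open Questions

Theorem 1 measures envy in units of a player's best-to-worst gap. For goods, the usual notion of envy-freeness up to $c$ items is more demanding, since it only allows removing items that are actually in the envied bundle.

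**Open Question 1.** For additive goods, is there always a repeated assignment that satisfies this notion after every day, for some constant $c$? For $c=1$?

Our construction need not give every player every item once in the first $n$ days, as the sequences of [1] do.

**Open Question 2.** Can envy be bounded by a constant when the first $n$ days must form a latin square?

We also do not know the right dependence on $\varepsilon$, or whether a schedule with constant envy can be computed in polynomial time. Our proof starts from a Hylland–Zeckhauser equilibrium, for which no polynomial-time algorithm is known.

## 8 Related Work

### 8.1 Fair division

**Repeated assignment.** The closest work is that of Adams and Segal-Halevi [1]. Their schedules do not need the players' values, and they guarantee proportionality. Ours use the values and bound envy. They also ask about fairness on every interval of days, which Theorem 1 provides in the numerical setting.

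For goods with a common valuation, the greedy rule of Biswas and Barman [4] is EF1 after every day. With different valuations, their algorithm exchanges accumulated bundles, so it guarantees fairness only on the last day. Caragiannis and Narang [6] also study fairness on the last day. Gollapudi, Kollias and Plaut [12] obtain EF1 after every round in two-sided markets, for restricted binary valuations.

**Repeated and temporal allocation.** These models allow a player to receive several items in a day. Igarashi et al. [17] combine fairness of the final allocation with fairness of individual days. He et al. [14] show that EF1 after every day may be impossible when the items change from day to day. Cookson, Ebadian and Shah [11] leave the case of identical days open.

Choi and Li [8] obtain EF1 for identical days when items may be postponed to later days. Choi, Li and Teh [9] obtain envy-freeness up to $\lceil k/2\rceil$ items with $k$ item types, which is linear in $n$ for our $n$ types. For items arriving one at a time, Chen [7] obtains proportionality up to one item at every step. For goods, he combines it with a $1/(n-1)$ multiplicative approximation of EF1.

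**Online allocation.** Our measure of envy is the additive one used by Benadè et al. [3] and Halpern et al. [13]. Their items are arbitrary and not known in advance, and their worst-case bounds grow with the number of items.

### 8.2 Rounding and scheduling

**Rounding equilibria.** Budish et al. [5] round a fractional assignment at a single point in time. Barman and Krishnamurthy [2] round a Fisher market equilibrium using its sparse support. Matching the positive entries of a vertex to its constraints, as in Step 2 of Section 5, goes back to Lenstra, Shmoys and Tardos [19].

**Balanced sequences.** Lemma 6 adds a weighted sum to Tijdeman's chairman assignment problem [23], using Knuth's two-way rounding [18] at each level of the tree. Liu and Reis [20] study a different weighted version, in which the weights belong to the rounds rather than to the letters.

**Expanders.** The idea that a sparse expander provides almost as much flexibility as a complete graph is familiar from the design of production systems [10]. We have not seen it used to define the goods of a market, so that the equilibrium can be scheduled with bounded error.
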